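# Convergence of Monte Carlo Optimistic Policy Iteration: A Short Submartingale Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether Monte Carlo optimistic policy iteration (MC-O-PI) finds an optimal policy depends on how its episodes are started. Oliviers and Vinnicombe proved that the initial-visit algorithm converges when the first action is drawn uniformly, even if the first state is not. Their argument combines three multi-step events to bound the probability of improvement at each policy change. This paper gives a proof that examines only one update at a time. To each policy we attach a bounded product, with one factor for every action that would worsen it. An update never moves two gaps in opposite directions, where a gap is the estimated lead over such an action. As a result, the product is a submartingale up to summable errors, provided no better policy is greedy. The theorem follows by applying this to a best policy among those that are greedy infinitely often. The proof covers discounted and episodic problems, allows history-dependent state frequencies, and removes the comparability condition on the learning rates.

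**Keywords:** reinforcement learning, optimistic policy iteration, Monte Carlo control, almost sure convergence, submartingales

## 1 Introduction

Policy iteration solves a Markov decision process (MDP) by evaluating a policy and then acting greedily on the result. Its optimistic Monte Carlo version becomes greedy again after every simulated episode. The algorithm needs no model, but it is hard to analyse, because one noisy return can change the policy and with it the target of every estimate.

The convergence of MC-O-PI was posed as an open problem by Sutton (1999). It holds when all state-action pairs are updated at equal rates (Tsitsiklis, 2002; Chen, 2018; Liu, 2021) and for MDPs with a feedforward structure (Wang et al., 2022). It can fail under unequal rates (Bertsekas and Tsitsiklis, 1996, Example 5.12; Oliviers and Vinnicombe, 2026b). For the variant that stores state values, even a fixed non-uniform distribution of initial states can cause cycling (Chen, 2026).

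Oliviers and Vinnicombe (2026a) showed that, when action values are stored, only the actions of a common state need equal rates. They first observe that the noiseless dynamics can only improve the policy. They then construct a seed event, a growth event and a lock-in event on which the noisy dynamics do the same. Finally, they bound the joint probability of these events and iterate the bound over successive policy changes. To our knowledge this argument, which also appears in Oliviers and Vinnicombe (2026b), is the only earlier proof.

We reprove their result, under weaker assumptions, as Theorem 7. We keep their idea of tracking the gaps between a policy's actions and the actions that would worsen it. We also use two observations behind their seed event: the natural scale of a small gap is the learning rate, and one gap can rise without another falling. The new step is to merge all gaps into one bounded process that satisfies a one-step submartingale inequality.

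Two ingredients of this process have classical sources. Each factor is built from a standard test function for the transience of random walks (see, for example, Hryniv et al., 2012). The condition that lets us multiply the factors, that every jump is either up or down, is the one in the correlation inequality of Harris (1977). We prove the elementary forms that we need. The only imported results are two textbook facts about MDPs and the Robbins–Siegmund theorem.

Section 2 describes the algorithm, Section 3 proves convergence, and Section 4 discusses the assumptions. Inequalities between functions hold pointwise, $\|\cdot\|$ is the maximum norm, $x^+:=\max\{x,0\}$, and an empty product equals one.

## 2 Preliminaries

### 2.1 Finite Markov decision processes

Consider an MDP with finitely many states $s\in\mathcal S$ and actions $a\in\mathcal A(s)$. Either the discount factor is below one, or every stationary policy terminates almost surely. Let $\mathcal P$ be the finite set of deterministic policies, $q_\pi$ the action-value function of $\pi$, and $q_*$ the optimal action-value function. The greedy policies of a function $q$ form the set

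$$
P(q):=\Big\{\pi\in\mathcal P:\ q(s,\pi(s))=\max_{a\in\mathcal A(s)}q(s,a)\ \text{ for all } s\Big\}.
$$

We use two classical facts (Howard, 1960; Bertsekas and Tsitsiklis, 1996, Chapter 2).

- **Policy improvement.** If $q_\pi(s,\pi'(s))\ge q_\pi(s,\pi(s))$ for all $s$, then $q_{\pi'}\ge q_\pi$.
- **Optimality.** If $\pi\in P(q_\pi)$, then $\pi$ is optimal and $q_\pi=q_*$.

We say that $\pi'$ *dominates* $\pi$ if $q_{\pi'}\ge q_\pi$ and $q_{\pi'}\ne q_\pi$.

### 2.2 Monte Carlo optimistic policy iteration

#### 2.2.1 Initial-visit updates

Fix any initial estimate $q_0$. Iteration $k$ selects a policy $\pi_k\in P(q_k)$, draws a pair $(s_k,a_k)$ from a distribution $\sigma_k$, and simulates an episode from that pair under $\pi_k$. Writing the observed return as $q_{\pi_k}(s_k,a_k)+v_k$, it sets

$$
q_{k+1}(s_k,a_k)=q_k(s_k,a_k)+\alpha_k\big(q_{\pi_k}(s_k,a_k)+v_k-q_k(s_k,a_k)\big)
\tag{1}
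$$

and leaves all other entries unchanged.

Let $\mathcal F_k$ be the history up to the computation of $q_k$, and let $\mathcal F_k'$ additionally contain $\pi_k$ and $\sigma_k$. Thus $\sigma_k$ is the conditional law of $(s_k,a_k)$ given $\mathcal F_k'$, and it may depend on the past and on $\pi_k$. Returns are unbiased and have bounded variance, so for some constant $c_v$,

$$
\mathbb E[v_k\mid\mathcal F_k',s_k,a_k]=0,\qquad
\mathbb E[v_k^2\mid\mathcal F_k',s_k,a_k]\le c_v .
\tag{2}
$$

**Assumption 1 (Standing assumptions).** There are constants $\beta,\sigma_{\min}\in(0,1]$ such that the following hold.

1. **Learning rates.** The sequence $(\alpha_k)$ is positive and nonincreasing, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
2. **Random tie-breaking.** $\mathbb P(\pi_k=\pi\mid\mathcal F_k)\ge\beta$ for every $k$ and every $\pi\in P(q_k)$.
3. **Exploring starts, uniform over actions.** For every $k$ and $s$, the probability $\sigma_k(s,a)$ takes a common value $\sigma_k(s)\ge\sigma_{\min}$ for all $a\in\mathcal A(s)$.

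The hypotheses of Oliviers and Vinnicombe (2026a) imply Assumption 1. In particular, they break ties independently across states and give each greedy action probability at least some $\beta_0>0$, which yields item 2 with $\beta=\beta_0^{|\mathcal S|}$. They also impose a comparability condition on $(\alpha_k)$, which we do not need.

#### 2.2.2 Basic properties

**Lemma 2 (Robbins and Siegmund, 1971).** *Let $(Y_k)$ and $(A_k)$ be nonnegative integrable processes adapted to a filtration $(\mathcal G_k)$, and let $(e_k)$ be a summable sequence of nonnegative numbers. Almost surely on the event that*

$$
\mathbb E[Y_{k+1}\mid\mathcal G_k]\le Y_k-A_k+e_k\quad\text{for all sufficiently large }k,
$$

*the sequence $Y_k$ has a finite limit and $\sum_kA_k<\infty$.*

The original theorem assumes the inequality for every $k$, with adapted errors $e_k\ge0$, and gives the conclusion on the event $\{\sum_ke_k<\infty\}$. Applying it with the errors $(\mathbb E[Y_{k+1}\mid\mathcal G_k]-Y_k+A_k)^+$ gives the form above.

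The next lemma is the standard fact that estimates follow their targets. Its short proof is in the Appendix. Put $R:=1+\max_{\pi\in\mathcal P}\|q_\pi\|$.

**Lemma 3.** *Under Assumption 1, almost surely:*

1. *$\|q_k\|\le R$ for all large $k$;*
2. *for every $\pi\in\mathcal P$, if $q_{\pi_k}=q_\pi$ for all large $k$, then $q_k\to q_\pi$.*

## 3 Results

Sections 3.1 and 3.2 concern a fixed, nonrandom policy $\pi\in\mathcal P$, which we mostly omit from the notation. We first treat one gap and then all gaps together. Section 3.3 chooses $\pi$.

### 3.1 Each gap drifts away from zero

**Definition 4 (Bad pairs and gaps).** For a pair $b=(s,a)$, let

$$
d_\pi(b):=q_\pi(s,\pi(s))-q_\pi(s,a),\qquad d_k(b):=q_k(s,\pi(s))-q_k(s,a).
$$

The pair is *bad* if $d_\pi(b)>0$. Let $\mathcal B$ be the set of bad pairs and $L:=|\mathcal B|$. The *gaps* at time $k$ are the numbers $d_k(b)$ with $b\in\mathcal B$.

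Choose $\delta\in(0,1]$ such that $d_\pi(b)\ge2\delta$ for all $b\in\mathcal B$, and set

$$
K:=c_v+4R^2,\qquad C:=\frac{2K}{\sigma_{\min}\delta},\qquad \kappa:=\frac K{C^2}\le\frac12,\qquad c:=\frac C{4\delta}.
$$

We measure a gap, before and after update $k$, in units of $C\alpha_k$:

$$
x_k(b):=\frac{d_k(b)}{C\alpha_k},\qquad y_k(b):=\frac{d_{k+1}(b)}{C\alpha_k}.
$$

We score it with the nondecreasing function $\phi(x):=x^+/(1+x^+)$, which satisfies

$$
\phi(x+h)\ge\phi(x)+\frac{h-h^2}{(1+x)^2}\qquad\text{for all }x\ge0,\ h\in\mathbb R .
\tag{3}
$$

Indeed, if $x+h\ge0$, then

$$
\phi(x+h)-\phi(x)=\frac1{(1+x)^2}\Big(h-\frac{h^2}{1+x+h}\Big)\ge\frac{h-h^2}{(1+x)^2}.
$$

If $x+h<0$, then $h-h^2\le-x(1+x)$, so the right side of (3) is at most zero.

**Lemma 5.** *Let $b\in\mathcal B$. On the event that $\|q_k\|\le R$, $q_{\pi_k}=q_\pi$ and $d_k(b)\ge0$,*

$$
\mathbb E\big[\phi(y_k(b))\mid\mathcal F_k'\big]\ge\max\big\{\phi(x_k(b)),\kappa\big\}-c\alpha_k^2 .
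$$

*Proof.* Write $b=(s,a)$, $d:=d_k(b)$, $x:=x_k(b)$ and $h:=y_k(b)-x$. The entries $(s,\pi(s))$ and $(s,a)$ are each updated with probability $\sigma_k(s)$. Moreover, $C|h|\le|q_{\pi_k}(s_k,a_k)-q_k(s_k,a_k)+v_k|$. Hence (1) and (2) give

$$
\mathbb E[h\mid\mathcal F_k']=\frac{\sigma_k(s)\,(d_\pi(b)-d)}{C},\qquad
\mathbb E[h^2\mid\mathcal F_k']\le\frac K{C^2}=\kappa .
\tag{4}
$$

Since $d\le\delta+d^2/(4\delta)$, we have $d_\pi(b)-d\ge\delta-d^2/(4\delta)$. Using $\sigma_{\min}\le\sigma_k(s)\le1$, $\sigma_{\min}\delta/C=2\kappa$ and $d=C\alpha_kx$, we obtain

$$
\mathbb E[h-h^2\mid\mathcal F_k']\ge\frac{\sigma_{\min}\delta}{C}-\frac{d^2}{4\delta C}-\kappa=\kappa-c\alpha_k^2x^2 .
$$

By (3), therefore,

$$
\mathbb E[\phi(x+h)\mid\mathcal F_k']\ge\phi(x)+\frac{\kappa}{(1+x)^2}-c\alpha_k^2 .
$$

The sum of the first two terms on the right is at least $\phi(x)$. It equals $(\kappa+x+x^2)/(1+2x+x^2)$, so it is also at least $\kappa$, because $\kappa\le1/2$. ∎

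### 3.2 The product over all gaps is almost a submartingale

Lemma 5 shows that even a zero gap has an expected score of nearly $\kappa$ after one step. We can therefore afford to give every nonnegative gap a small minimum score. Let $\varepsilon:=\beta\kappa/(L+1)$ and define

$$
f(x):=\begin{cases}\max\{\phi(x),\varepsilon\}&\text{if }x\ge0,\\[2pt] 0&\text{if }x<0,\end{cases}
\qquad\qquad
\Psi_k:=\prod_{b\in\mathcal B}f(x_k(b)).
$$

The function $f$ is nondecreasing and satisfies $\phi\le f\le1$. Furthermore,

$$
\Psi_k\in[\varepsilon^L,1]\ \text{ if all gaps are nonnegative},\qquad \Psi_k=0\ \text{ otherwise}.
\tag{5}
$$

Let $T_k$ be the event that some gap equals zero at time $k$. Call time $k$ *regular* if $\|q_k\|\le R$ and no policy in $P(q_k)$ dominates $\pi$. Both events belong to $\mathcal F_k$. Call a policy *safe* if it uses no bad pair. By policy improvement, every safe policy $\pi'$ satisfies $q_{\pi'}\ge q_\pi$. Consequently,

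$$
k\text{ regular and }\pi_k\text{ safe}\quad\Longrightarrow\quad q_{\pi_k}=q_\pi .
\tag{6}
$$

**Proposition 6.** *On the event that $k$ is regular,*

$$
\mathbb E[\Psi_{k+1}\mid\mathcal F_k]\ge\Psi_k+\Psi_k\mathbf 1_{T_k}-Lc\,\alpha_k^2 .
$$

*Proof.* The claim is trivial if $\Psi_k=0$, so suppose that all gaps are nonnegative. Abbreviate $x_b:=x_k(b)$, $y_b:=y_k(b)$ and $w_b:=\Psi_k/f(x_b)\in(0,1]$.

An update at a pair $(s,\pi(s))$ shifts all gaps of state $s$ by the same amount and leaves the others fixed. An update at any other pair changes at most one gap. The numbers $z_b:=f(y_b)/f(x_b)-1\ge-1$ are therefore all nonnegative or all nonpositive. For such numbers, induction on the number of factors gives the Weierstrass inequality $\prod_b(1+z_b)\ge1+\sum_bz_b$.

Also, $f(x_{k+1}(b))\ge f(y_b)$. Both sides vanish if $y_b<0$, and otherwise $x_{k+1}(b)\ge y_b$ because $\alpha_{k+1}\le\alpha_k$. Together with $f\ge\phi$, these facts give

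$$
\Psi_{k+1}\ge\Psi_k\prod_{b}(1+z_b)\ge\Psi_k\Big(1+\sum_bz_b\Big)\ge(1-L)\Psi_k+\sum_bw_b\,\phi(y_b).
\tag{7}
$$

Let $p_k:=\mathbb P(\pi_k\text{ is safe}\mid\mathcal F_k)$. When $\pi_k$ is safe, (6) lets us apply Lemma 5. When it is not, we use $\phi\ge0$. Conditioning (7) on $\mathcal F_k'$ and then on $\mathcal F_k$ yields

$$
\mathbb E[\Psi_{k+1}\mid\mathcal F_k]\ge(1-L)\Psi_k+p_k\sum_bw_b\max\{\phi(x_b),\kappa\}-Lc\,\alpha_k^2 .
\tag{8}
$$

If all gaps are positive, no bad action is greedy, so $p_k=1$. Since $\kappa\ge\varepsilon$, each of the $L$ summands is at least $w_bf(x_b)=\Psi_k$. The right side of (8) is then at least $\Psi_k-Lc\,\alpha_k^2$.

If some gap is zero, its summand equals $\kappa\Psi_k/\varepsilon=(L+1)\Psi_k/\beta$. In any state $s$ where a bad action is greedy, $\pi(s)$ is greedy too, because the gaps are nonnegative. Hence some greedy policy is safe, and $p_k\ge\beta$. The other summands are nonnegative, so the right side of (8) is at least $2\Psi_k-Lc\,\alpha_k^2$. ∎

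### 3.3 Global convergence of MC-O-PI

**Theorem 7.** *Under Assumption 1, initial-visit MC-O-PI almost surely satisfies $q_k\to q_*$, and $\pi_k$ is optimal for all large $k$.*

*Proof.* For each $\pi\in\mathcal P$, apply Lemma 2 with $Y_k=1-\Psi_k$ and $A_k=\Psi_k\mathbf 1_{T_k}$. By Proposition 6, almost surely,

$$
\text{all large }k\text{ are regular}\quad\Longrightarrow\quad \Psi_k\text{ converges and }\sum_k\Psi_k\mathbf 1_{T_k}<\infty .
\tag{9}
$$

Since $\mathcal P$ is finite, almost every sample path satisfies the conclusions of Lemma 3 and satisfies (9) for all $\pi$ simultaneously. Fix such a path. We are now free to let $\pi$ depend on it.

Let $\mathcal P_\infty$ be the nonempty set of policies that belong to $P(q_k)$ for infinitely many $k$. Choose $\pi\in\mathcal P_\infty$ to maximise $\sum_{s,a}q_\pi(s,a)$, so that no member of $\mathcal P_\infty$ dominates $\pi$. For all large $k$ we have $P(q_k)\subseteq\mathcal P_\infty$ and $\|q_k\|\le R$. All large times are thus regular for $\pi$, and (9) applies.

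Whenever $\pi$ is greedy, all its gaps are nonnegative. By (5), $\Psi_k\ge\varepsilon^L$ infinitely often, so the limit of $\Psi_k$ is positive. It follows from (5) that eventually no gap is negative, and from the series in (9) that eventually no gap is zero. Hence $\pi_k$ is safe for all large $k$. By (6), $q_{\pi_k}=q_\pi$ for all large $k$, and Lemma 3 gives $q_k\to q_\pi$.

Greediness is defined by weak inequalities, so it passes to the limit and $\mathcal P_\infty\subseteq P(q_\pi)$. In particular $\pi\in P(q_\pi)$, which gives $q_\pi=q_*$. Likewise, for all large $k$ we have $\pi_k\in P(q_\pi)=P(q_{\pi_k})$, so $\pi_k$ is optimal. ∎

## 4 Discussion

### 4.1 One inequality replaces three events

Oliviers and Vinnicombe (2026a) follow each gap over many steps and treat three ranges separately. Proposition 6 covers all three in a single step.

- **Near zero,** the minimum score $\varepsilon$ replaces the seed event and its accompanying tie-breaking event.
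- **Between the scales $\alpha_k$ and $1$,** the drift outweighs the variance in (3). This replaces the growth event and its dyadic maximal inequalities.
- **At scale $1$,** the drift may be negative, but $\phi$ is so flat that the loss is $O(\alpha_k^2)$. This replaces the lock-in event.

Once a gap is negative, $\Psi_k$ is zero and cannot fall further, so nothing needs to be known about the dynamics there. Together with the extremal choice of $\pi$, this removes the need for transition times and for chaining successive improvements.

### 4.2 Relaxing conditions

The comparability condition of Oliviers and Vinnicombe (2026a) asks for some $\rho>0$ such that $\alpha_{k+i}\ge\rho\alpha_k$ whenever $k$ is large and $0\le i\le1/\alpha_k$. They expected that it could be relaxed, and Theorem 7 removes it. For example, let the learning rate equal $1/n!$ for $n!$ consecutive steps, for $n=1,2,\dots$ in turn. This schedule satisfies Assumption 1. It violates comparability, since it drops by the factor $n+1$ after block $n$.

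Three of the remaining hypotheses each enter at a single point. Uniformity over actions gives the mean in (4), monotonicity of the learning rates gives the first inequality in (7), and random tie-breaking gives $p_k\ge\beta$.

## 5 Conclusion

We proved that initial-visit MC-O-PI converges to the optimal action values when the actions of each state are updated at equal rates. The proof rests on one bounded product per policy. For a best recurrent policy this product converges, and its limit is positive because that policy keeps becoming greedy. The target of the updates is then eventually constant, which forces optimality.

The argument does not cover general non-monotone learning rates, or state frequencies that tend to zero. Both lie outside the original theorem, and we leave them open.

## Appendix

**Proof of Lemma 3.** Fix a pair $(s,a)$ and a compact interval $I$, and let $Y_k:=\operatorname{dist}(q_k(s,a),I)^2$. By (1), (2) and induction, $Y_k$ is integrable.

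Suppose that $\alpha_k\le1$ and $q_{\pi_k}(s,a)\in I$, and let $z$ be the point of $I$ nearest to $q_k(s,a)$. Then $(1-\alpha_k)z+\alpha_kq_{\pi_k}(s,a)\in I$. So if $(s,a)$ is updated,

$$
Y_{k+1}\le\big((1-\alpha_k)(q_k(s,a)-z)+\alpha_kv_k\big)^2 ,
$$

and by (2) the right side has conditional mean at most $(1-\alpha_k)Y_k+c_v\alpha_k^2$. If $(s,a)$ is not updated, then $Y_{k+1}=Y_k$. Hence

$$
\mathbb E[Y_{k+1}\mid\mathcal F_k']\le Y_k-\sigma_{\min}\alpha_kY_k+c_v\alpha_k^2 .
$$

Consider the event that $q_{\pi_k}(s,a)\in I$ for all large $k$. Since $\alpha_k\to0$, Lemma 2 shows that almost surely on this event $Y_k$ converges and $\sum_k\alpha_kY_k<\infty$. As $\sum_k\alpha_k=\infty$, the limit is zero.

Taking $I=[1-R,\,R-1]$ for every pair proves the first claim. Taking $I=\{q_\pi(s,a)\}$ for each of the finitely many pairs and policies proves the second. ∎
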